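# Policy Search in Block MDPs with Bounded Concentrability Reduces to Classification in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for classification-based policy iteration contain the inherent greedy error of the policy space, which can be large even when the space contains an optimal policy. We study the computational price of removing this term in finite-horizon Block MDPs. The learner has a generative model, a cost-sensitive classifier for a policy space $\Pi$ of finite Natarajan dimension, and samples from distributions that dominate all transitions up to a factor $C$. It has no class of decoders or value functions, and nothing is assumed about the quality of $\Pi$.

We give an algorithm that returns a history-dependent policy whose value is at most $\epsilon$ below that of the best policy in $\Pi$. It makes polynomially many classifier calls and runs in time $n^{O(C+\log n)}$, where $n$ is the product of the usual problem parameters and does not depend on the number of observed states. For fixed $C$, the time is $n^{O(\log n/\log\log n)}$. Under the randomized exponential time hypothesis, this rate is optimal up to the constant in the exponent. The lower bound lets the number of actions grow with $n$, and it holds for $C=7$ even if $\Pi$ contains an optimal policy and classification is a weighted vote.

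**Keywords:** reinforcement learning, cost-sensitive classification, agnostic policy search, Block MDPs, computational complexity.

## 1. Introduction

A reduction from reinforcement learning to classification solves a Markov decision process (MDP) by calling a supervised learner for a policy space $\Pi$. The standard construction estimates the action values of the current policy by rollouts, trains a classifier to imitate the greedy policy, and repeats (Lagoudakis and Parr, 2003; Fern et al., 2006). Its appeal is that the user supplies only a space of policies.

Lazaric, Ghavamzadeh and Munos (2016) analyzed a cost-sensitive version, direct policy iteration (DPI). When every transition distribution is at most $C$ times the sampling distribution, they bound its loss by $C(1-\gamma)^{-2}d(\Pi,\mathcal G\Pi)$ plus vanishing terms. The *inherent greedy error* $d(\Pi,\mathcal G\Pi)$ measures how well $\Pi$ represents the greedy policies of all its members, including the bad ones. They show that it need not vanish as $\Pi$ is refined. The analyses of conservative policy iteration (Kakade and Langford, 2002) and PSDP (Bagnell et al., 2003) under concentrability need similar closure conditions. This leaves a basic question: can a classifier be used to compete with the best policy in $\Pi$ without closure, and at what cost?

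Recent work has addressed the statistical side. The closest result is that of Krishnamurthy, Li and Sekhari (2025). They show that polynomially many samples suffice in Block MDPs, given a simulator and the same density condition. Their algorithm optimizes multi-step values over $\Pi$ directly, so it is not a reduction to classification. They also show that PSDP can need exponentially many samples in the horizon $H$, even if $\Pi$ contains an optimal policy. For such spaces, Li (2026) obtains the sample complexity $\exp(\Theta(\sqrt H))$ when states cannot be revisited. Oracle-efficient algorithms for Block MDPs, such as those of Misra et al. (2020) and Rohatgi and Foster (2025), assume a class that contains the true decoder.

We answer the computational question in the setting of Krishnamurthy et al., with the size parameter $n$ defined in Section 2.

**1)** Polynomially many classifier calls and time $n^{O(C+\log n)}$ suffice to compete with any space of finite Natarajan dimension. For fixed $C$, time $n^{O(\log n/\log\log n)}$ suffices (Theorem 7).

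**2)** Under the randomized exponential time hypothesis, time $n^{o(\log n/\log\log n)}$ is impossible for $C=7$ when the number of actions may grow. An exponential dependence on $C$ is also necessary (Theorem 8).

The algorithm treats the MDP as a partially observed one whose observations are the outputs of the classifiers trained so far. It plans in a model of this process, and it corrects the model whenever a rollout or a classifier call contradicts it. Planning is tractable because the density bound makes a product of logarithmically many belief updates close to a matrix of rank $O(C)$. The resulting policies have short memory apart from $O(C)$ numbers. This lets us evaluate them from stored data and avoid rollouts inside rollouts.

Several ingredients are borrowed. Fitting a model on sampled states and repairing it by rollouts follows Krishnamurthy et al. The corrections are boosting steps of the kind used for regularity, multicalibration and decision calibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Zhao et al., 2021; Gopalan et al., 2023). We also use value vectors (Smallwood and Sondik, 1973), trajectory trees (Kearns et al., 2000), and spanning sets found by linear optimization (Awerbuch and Kleinberg, 2008). Golowich et al. (2023) obtained quasi-polynomial planning from an observability condition that makes the filter forget its prior. Our filters need not forget.

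Section 2 fixes the setting, Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 treats discounted problems, and Section 7 lists open questions.

## 2. Preliminaries

The MDP has disjoint Borel state spaces $\mathcal X_1,\dots,\mathcal X_H$, called layers, a finite action set $\mathcal A$, and an initial distribution $\mu$ on $\mathcal X_1$. Action $a$ in $x\in\mathcal X_t$ earns $r(x,a)\in[0,1/H]$ and, if $t<H$, leads to a draw from a distribution $p(\cdot|x,a)$ on $\mathcal X_{t+1}$. Each layer has a sampling distribution $\rho_t$.

**Assumption 1** *For a known $C\ge1$, we have $\mu\le C\rho_1$ and $p(\cdot|x,a)\le C\rho_{t+1}$ for all $t<H$, $x\in\mathcal X_t$ and $a\in\mathcal A$.*

**Assumption 2** *Each layer has an unknown measurable partition into at most $S$ types, such that $r(x,a)$ and $p(\cdot|x,a)$ depend on $x$ only through its type.*

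Assumption 1, also called pushforward concentrability, is the layered form of Assumption 2 of Lazaric et al. Every Block MDP with $S$ latent states satisfies our Assumption 2. Random rewards can be replaced by Bernoulli bits that are stored in the next state and paid there. This adds one layer and doubles $S$ and $C$.

The learner can sample $\mu$ and the $\rho_t$. It can call a generative model at $(x,a)$ to obtain the reward and a next state, but it cannot evaluate densities or types. The space $\Pi$ consists of maps from states to actions and has Natarajan dimension at most $h\ge1$. It is accessed only through a *classifier*. Given states $x_k$ and cost vectors $c_k\in\mathbb R^{\mathcal A}$, the classifier returns a minimizer of $\sum_kc_k(\pi(x_k))$ over $\Pi$, which can then be evaluated at unit cost. Subtracting $\min_ac_k(a)$ from each cost vector gives the regret-weighted loss of DPI.

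**Definition 1** *A controller $g$ from layer $t$ chooses the action at each layer $s\ge t$ as a function of the states $x_t,\dots,x_s$. For $t=1$, its expected total reward from $\mu$ is $J(g)$.*

Every policy is a controller. For an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, the size of the problem is

$$n=\frac{16\,S\,|\mathcal A|\,H\,h\,C}{\epsilon\,\delta}.$$

We make the usual measurability conventions. We describe singular value decompositions and convex projections as exact, but exponentially small errors in them do not affect the argument.

## 3. The ABP Algorithm

We call the algorithm *audited belief planning* (ABP). It has one tuning parameter $\zeta\in[2,n]$. For a large absolute constant $c_0$, set

$$N=\lceil n^{c_0}\rceil,\qquad I=N|\mathcal A|,\qquad \eta=\frac{2CHS}{\delta N},\qquad \xi=\frac{\eta}{165H},\qquad \lambda=544H\eta\sqrt I,$$

$$\beta=1+\frac1H,\qquad R=\lceil2\zeta C\rceil,\qquad L=1+\Big\lceil\frac{2\log(CI/\xi)}{\log\zeta}\Big\rceil.$$

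Then $\eta\le1/(4H)$, $\beta^H\le3$ and $L=O(\log n/\log\zeta)$.

### 3.1 Anchors and Models

ABP draws $N$ independent *anchors* $y_{t,1},\dots,y_{t,N}$ from each $\rho_t$. For $2\le t\le H+1$, let $\mathcal I_t=\{1,\dots,N\}\times\mathcal A$. When $t\le H$, the index $i=(j,a)\in\mathcal I_t$ stands for the distribution $\nu_i=p(\cdot|y_{t-1,j},a)$ on $\mathcal X_t$. The set $\mathcal I_1$ has a single index, with $\nu_i=\mu$.

The *value vector* $\alpha(g)\in[0,1]^{\mathcal I_t}$ of a controller from layer $t$ lists its expected returns from the $\nu_i$. At layer $H+1$ it is zero. The reward vector $r_t\in\mathbb R^{\mathcal I_{t+1}}$ has entries $r(y_{t,j},a)$.

A *model* assigns to each $x\in\mathcal X_t$ a matrix $M_t(x)$ in the convex set

$$\mathcal K_t=\Big\{M\in\mathb R_+^{\mathcal I_t\times N}:\ \sum_j\max_iM_{ij}\le C\Big\}.$$

Let $M_t(x,a)$ be the $\mathcal I_t\times\mathcal I_{t+1}$ matrix whose column $(j,a)$ is column $j$ of $M_t(x)$ and whose other columns are zero. For $v\in\mathbb R^{\mathcal I_{t+1}}$, write $v[a]=(v_{j,a})_j$, so that $M_t(x,a)v=M_t(x)v[a]$. A *belief* is a row vector $b\in\mathbb R^{\mathcal I_t}$, possibly with negative entries, and it is updated to $bM_t(x,a)$. The norm $\|bM_t(x,a)\|_1$ does not depend on $a$ and is at most $C\|b\|_1$.

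Call $x$ *covered* if an anchor of its layer has its type, and let $j(x)$ index the first such anchor. The *true model*, which is used only in the analysis, is

$$M_t^*(x)_{ij}=\frac{d\nu_i}{d\rho_t}(x)\,\mathbb I\{x\text{ is covered and }j=j(x)\}.$$

It lies in $\mathcal K_t$ by Assumption 1. We write $\mathbb E_x$ for expectation under the sampling distribution of the relevant layer.

**Definition 2** *A test is a triple $(t,b,f)$ with $\|b\|_1\le1$ and $f:\mathcal X_t\to[0,1]^N$. It is valid if $\mathbb E_x[b\,(M_t(x)-M_t^*(x))f(x)]\ge\eta$.*

Given a test, ABP corrects the model by the Euclidean projection

$$M_t(x)\leftarrow\operatorname{Proj}_{\mathcal K_t}\Big(M_t(x)-\frac\eta N\,b^\top f(x)^\top\Big).\tag{1}$$

The model is stored as its list of corrections.

### 3.2 Planning

The optimal value of a belief in the model is defined by $U_{H+1}=0$ and

$$U_t(b)=\mathbb E_x\max_a\Big[bM_t(x,a)r_t+U_{t+1}\big(bM_t(x,a)\big)\Big].\tag{2}$$

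This function is positively homogeneous. We approximate it by rounding the belief every $L$ layers.

**Segments.** Let $t^+$ be the smallest integer that is at least $t+L$ and is congruent to $1$ modulo $L$, or $H+1$ if that is smaller. The layers $t,\dots,t^+-1$ form the *segment* from $t$, which has fewer than $2L$ layers. If $t^+\le H$, its last $L$ layers form a *block*.

**Rounding.** For the sequence $\omega$ of states and actions in a block, let $\mathbf M(\omega)$ be the product of its $L$ update matrices. Choose, by a fixed rule, orthonormal right singular vectors for its $\min(R,I)$ largest singular values. The net $\mathcal N(\omega)$ consists of their nonzero integer combinations with coefficients at most $\lceil I/\xi\rceil$ in absolute value, each scaled to unit $\ell_1$-norm. It has $n^{O(R)}$ elements and depends on nothing that happened before the block.

To round a belief $b'$ at the end of the block, project it onto the span of these singular vectors and scale the projection to Euclidean length $I/\xi$. Then round its coordinates to integers and undo the scaling. The result is $cq$, with $c\ge0$ and $q\in\mathcal N(\omega)$. A zero projection gives $c=0$ and a fixed $q$. No rounding is done at layer $H+1$.

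**The planner.** Replace each $\rho_t$ by the empirical distribution of $n^{O(1)}$ fresh samples. Define $\widehat U_t(b)$ by running recursion (2) through the segment from $t$ with these distributions. A final belief that rounds to $cq$ receives the value $c\,\widehat U_{t^+}(q)$, and $\widehat U_{H+1}=0$. Only $n^{O(R+L)}$ net elements can occur, so their values can be tabulated backward in time. Given the model at the sampled states, this takes time $n^{O(R+L)}$, as does any later evaluation of $\widehat U_t$.

**The controller.** The controller $g(t,b)$ starts with $b_t=b$. In state $x_s$, it takes the action

$$a_s\in\arg\max_a\Big[b_sM_s(x_s,a)r_s+\widehat U_{s+1}\big(b_sM_s(x_s,a)\big)\Big],$$

with fixed tie-breaking, and sets $b_{s+1}=b_sM_s(x_s,a_s)$. At the end of the segment, it rounds $b_{t^+}$ to $cq$ and continues as $g(t^+,q)$.

### 3.3 Auditing the Model

For $\|b\|_1=1$, define the *deficit* and its threshold by

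$$\operatorname{def}(t,b)=U_t(b)-b\,\alpha(g(t,b)),\qquad \theta_t=60\eta\,(H+1-t)\,\beta^{2(H+1-t)}\le540H\eta.$$

Suppose that $g(t,b)$ has been fed the states $x_t,\dots,x_{s-1}$. Let $b_s$ be its belief and $g_s$ the controller that remains. For $x\in\mathcal X_s$, let $a(x)$ be the action of $g_s$ and $g_{s,x}$ its continuation. The *local error* is

$$\Delta_s=b_s\big(\mathbb E_x[M_s(x)f(x)]-\alpha(g_s)\big),\qquad f(x)=\big(r_s+\alpha(g_{s,x})\big)[a(x)].\tag{3}$$

Deficits and local errors can be estimated from $\widehat U$ and rollouts.

> **Procedure** CHECK$(t,b)$
>
> 1. Estimate $\operatorname{def}(t,b)$ within $2\eta$. If the estimate is at most $\theta_t$, return *pass*.
> 2. Draw $n^{O(L)}$ sequences from $\rho_t\otimes\dots\otimes\rho_{t^+-1}$ and feed each to $g(t,b)$. Along each, estimate $\Delta_s/\|b_s\|_1$ within $\eta$ whenever $b_s\ne0$. If $t^+\le H$, also estimate $\operatorname{def}(t^+,q)$ within $2\eta$.
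> 3. If an estimate of $\Delta_s/\|b_s\|_1$ exceeds $4\eta$, return the test $(s,b_s/\|b_s\|_1,\widehat f)$. Otherwise, if an estimated deficit exceeds $\theta_{t^+}$, go to Step 2 with that $(t^+,q)$. Otherwise abort.

The function $\widehat f$ approximates $f$ in (3) from stored data. If $s=H$, take $\widehat f=f$. Otherwise, draw $n^{O(1)}$ independent trajectory trees from each $\nu_i$, $i\in\mathcal I_{s+1}$. Each tree spans the segment from $s+1$ and has one independent successor for each state and action. If $(s+1)^+\le H$, each full path in a tree ends with a block $\omega$. For every $q\in\mathcal N(\omega)$, continue that path with one rollout of $g((s+1)^+,q)$ and store the return.

Whatever $x$ is, the controller $g_{s,x}$ follows one path of the tree and then becomes one of these controllers. The rewards on that path plus the stored return are therefore an unbiased sample of $\alpha(g_{s,x})_i$. We obtain $\widehat f$ by substituting the averages of these samples into (3).

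For each layer $2\le t\le H$, ABP also keeps a *library* of controllers from that layer. Each is stored with a rollout estimate $\phi\in[0,1]^I$ of its value vector, accurate to $\eta$ in every coordinate. Let $\Phi_t$ have these estimates as columns, and put

$$\Sigma_t=\lambda^2\,\mathrm{Id}+\Phi_t\Phi_t^\top,\qquad Z_t=[\,\lambda\,\mathrm{Id},\ \Phi_t\,]^\top\Sigma_t^{-1}.$$

For every vector $v$,

$$v=[\,\lambda\,\mathrm{Id},\ \Phi_t\,]\,Z_tv,\qquad \|Z_tv\|_2^2=v^\top\Sigma_t^{-1}v\le\|v\|_2^2/\lambda^2.\tag{4}$$

In particular, each row of $Z_t$ has $\ell_1$-norm at most $\sqrt I/\lambda$.

Finally, let $i\in\mathcal I_t$, and let $v$ be $r_t$ or a column of $\Phi_{t+1}$ (which is empty for $t=H$). With fresh samples $x_k\sim\rho_t$ and $x_k'\sim\nu_i$, for $k\le m=n^{O(1)}$, define

$$\widehat\Gamma_{t,i,v}(\pi)=\frac1m\sum_k\big[M_t(x_k,\pi(x_k))v\big]_i-\frac1m\sum_kY_k(\pi(x_k')).$$

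If $v=r_t$, then $Y_k(a)=r(x_k',a)$. Otherwise, $Y_k(a)$ is the return of one rollout of the library controller belonging to $v$, started from $p(\cdot|x_k',a)$. Maximizing $\widehat\Gamma_{t,i,v}$ or its negative over $\Pi$ takes one classifier call.

> **Initialize:** Draw the anchors. Set every $M_t\equiv0$ and empty the libraries.
>
> **Repeat** the following steps. As soon as one produces a test, apply (1) and start a new iteration.
>
> 1. **Mass.** Estimate each $\mathbb E_x[M_t(x)\mathbf 1]_i$ within $\eta$. An estimate above $1+2\eta$ produces the test $(t,e_i,\mathbf 1)$.
> 2. **Plan.** Build $\widehat U$.
> 3. **Span.** Look for a nonzero row $u$ of some $\pm Z_t$ with $\|u\|_1\widehat U_t(b)>2$, where $b=u/\|u\|_1$. If there is one, run CHECK$(t,b)$. If it passes, add $g(t,b)$ to the library and start a new iteration.
> 4. **Classify.** Maximize each $\pm\widehat\Gamma_{t,i,v}$ with the classifier. A policy $\pi$ whose objective exceeds $4\eta$ produces the test $(t,\pm e_i,\,x\mapsto v[\pi(x)])$.
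> 5. **Stop.** Run CHECK$(1,1)$. If it passes, return $g(1,1)$.

**Figure 1:** The ABP algorithm. Here $e_i$ is a unit row vector. Library controllers keep the model and planner with which they were created.

## 4. Finite-sample Analysis of ABP

We first show that every iteration makes progress. We then bound the loss at termination and the running time.

### 4.1 Progress at Each Iteration

The expected $\rho_t$-mass of the uncovered states is at most $S/N$, because $z(1-z)^N\le1/N$ on $[0,1]$. By Markov's inequality and Assumption 1, with probability at least $1-\delta/2$ every $\nu_i$ gives mass at most $\eta$ to the uncovered states. We condition on this event.

Suppose that a controller $g$ from layer $t$ plays $a(x)$ and continues as $g_x$. A covered state and its anchor have the same rewards and transitions, so

$$\Big\|\alpha(g)-\mathbb E_x\big[M_t^*(x,a(x))\,(r_t+\alpha(g_x))\big]\Big\|_\infty\le\eta.\tag{5}$$

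Each Monte Carlo estimate averages $n^{O(1)}$ fresh samples of size $O(C)$. By Hoeffding's inequality, a large enough polynomial makes all $n^{O(L)}$ estimates of an iteration accurate with high probability. Here and below, *with high probability* means with failure probability at most $n^{-c}$, conditionally on the past, for a constant $c$ of our choice.

If the Mass step produces no test, then $\mathbb E_xM_t(x)\mathbf 1\le(1+3\eta)\mathbf 1\le\beta\mathbf 1$. Thus a belief update increases the expected $\ell_1$-norm by a factor of at most $\beta$. By induction in (2), both $U_t$ and $b'\mapsto b'r_t+U_{t+1}(b')$ are $3$-Lipschitz in the $\ell_1$-norm.

**Lemma 3** *Suppose that $t^+\le H$ and that the states of the segment from $t$ are independent, with $\mathbb E M_s(x_s)\mathbf 1\le\beta\mathbf 1$. Let each action depend only on the states seen so far. If $b$ is updated to $b'$, which rounds to $cq$, then*

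$$\mathbb E\|b'-cq\|_1\le6\xi\|b\|_1,\qquad \mathbb E\,c\le\beta^{2(t^+-t)}\|b\|_1.$$

**Lemma 4** *If the Mass step produces no test, then with high probability $|\widehat U_t(b)-U_t(b)|\le\eta\|b\|_1$ for all $t$ and $b$.*

Both lemmas are proved in Appendix A. The next one shows that a controller that falls short of its planned value exposes an error in the model.

**Lemma 5** *Suppose that $\mathbb E_xM_s(x)\mathbf 1\le\beta\mathbf 1$ for all $s$ and that the conclusion of Lemma 4 holds. With high probability, CHECK$(t,b)$ either returns a valid test, or passes and $\operatorname{def}(t,b)\le\theta_t+2\eta$.*

**Proof** The assertion about passing follows from the accuracy of the estimate.

*The procedure does not abort.* Whenever Step 2 is entered, $\operatorname{def}(t,b)>\theta_t-2\eta$. Let $\ell=t^+-t$ and consider one random sequence. By Lemma 4, the action chosen at $x$ loses at most $2\eta\|b_sM_s(x)\|_1$ in the maximum in (2). Using (3) and $\beta\le2$,

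$$U_s(b_s)-b_s\alpha(g_s)\le\mathbb E_{x_s}\big[U_{s+1}(b_{s+1})-b_{s+1}\alpha(g_{s+1})\big]+\Delta_s+4\eta\|b_s\|_1.$$

The map $b'\mapsto U_{t^+}(b')-b'\alpha(g_{t^+})$ is $4$-Lipschitz and positively homogeneous. Summing over the segment and applying Lemma 3 gives

$$\operatorname{def}(t,b)\le\mathbb E\Big[c\operatorname{def}(t^+,q)+\sum_s\Delta_s\Big]+24\xi+4\eta\sum_s\mathbb E\|b_s\|_1.\tag{6}$$

The term containing $q$ is absent if $t^+=H+1$.

Call the sequence *revealing* if $\operatorname{def}(t^+,q)>\theta_{t^+}+2\eta$, or if $\Delta_s>5\eta\|b_s\|_1$ for some $s$. Let $P$ be the probability of this event. We always have $\|b_s\|_1\le C^{2L}$, $|\Delta_s|\le3\|b_s\|_1$, $c\le2\sqrt I\,C^{2L}$ and $|\operatorname{def}|\le4$. Hence the bracket in (6) is at most $n^{O(L)}$. Since $\mathbb E\|b_s\|_1\le3$ and $\mathbb Ec\le\beta^{2\ell}\le9$,

$$\theta_t-2\eta<\beta^{2\ell}\theta_{t^+}+18\eta+24\xi+27\ell\eta+P\,n^{O(L)}.$$

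Now $\theta_t\ge\beta^{2\ell}\theta_{t^+}+60\ell\eta$ and $24\xi\le\eta$, so $P\,n^{O(L)}\ge12\eta$. With high probability, one of the sampled sequences is therefore revealing, and it triggers one of the first two cases of Step 3. The layer increases at each repetition, so a test is returned within $H$ repetitions.

*The test is valid.* Put $\bar b=b_s/\|b_s\|_1$. The selected local error exceeds $3\eta\|b_s\|_1$, so (3) and (5) give $\mathbb E_x[\bar b(M_s-M_s^*)f]>2\eta$.

The trees are drawn after $g_s$ is selected. With $m$ trees per index, the expectation over the trees of $\mathbb E_x\|\widehat f(x)-f(x)\|_\infty$ is at most $\sqrt{N/m}$. By Markov's inequality, with high probability $\mathbb E_x\|\widehat f-f\|_\infty\le\eta/(2C)$. As $\|\bar b(M_s-M_s^*)\|_1\le2C$, replacing $f$ by $\widehat f$ loses at most $\eta$. ∎

**Lemma 6** *With probability at least $1-\delta$, all tests are valid, each library has at most $D=O(S|\mathcal A|\log n)$ members, and ABP stops within $n^{O(1)}$ iterations. At termination, for all $t$, all $\pi\in\Pi$, and $v$ equal to $r_t$ or a column of $\Phi_{t+1}$,*

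$$\big\|\mathbb E_x\big[(M_t-M_t^*)(x,\pi(x))\big]v\big\|_\infty\le7\eta.\tag{7}$$

**Proof** *Validity.* Tests from the Mass step are valid because $\mathbb E_xM_t^*\mathbf 1\le\mathbf 1$. Lemma 5 covers those from CHECK.

The space $\Pi$ has at most $(m|\mathcal A|^2)^h$ restrictions to $m$ states (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). By symmetrization and Hoeffding's inequality, with high probability each $\widehat\Gamma_{t,i,v}$ is within $\eta$ of its mean, uniformly over $\Pi$. This mean differs from $\mathbb E_x[(M_t-M_t^*)(x,\pi(x))v]_i$ by at most $2\eta$: one $\eta$ comes from the uncovered states and one from the error in the stored vector. So a test from the Classify step is valid, and (7) holds if that step produces none.

*Number of corrections.* The potential $\sum_t\mathbb E_x\|M_t(x)-M_t^*(x)\|_F^2$ starts at no more than $HIC$. Projection onto $\mathcal K_t$ does not increase the distance to $M_t^*(x)$, and $\|b^\top f^\top\|_F^2\le N$. A valid test therefore lowers the potential by at least $2\eta^2/N-\eta^2/N$. There are at most $HNIC/\eta^2$ corrections.

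*Size of the libraries.* When the Span step adds a vector $\phi$, Lemmas 4 and 5 give

$$u\phi\ge\|u\|_1\big(\widehat U_t(b)-\theta_t-4\eta\big)\ge2-\frac{\sqrt I}{\lambda}\,544H\eta=1.$$

By (4), $\phi^\top\Sigma_t^{-1}\phi\ge1$, so $\det\Sigma_t$ at least doubles.

Exact value vectors lie in a space of dimension at most $S|\mathcal A|$, by Assumption 2. If $\Phi_t$ has $D$ columns, it is therefore within Frobenius distance $\eta\sqrt{DI}$ of a matrix of at most that rank. Its squared singular values beyond the first $S|\mathcal A|$ sum to at most $DI\eta^2\le D\lambda^2/4$, and each of the others is at most $DI$. Hence

$$D\log2\le\log\det(\Sigma_t/\lambda^2)\le S|\mathcal A|\log(1+D/\eta^2)+D/4,$$

which gives the bound on $D$.

Every iteration but the last corrects the model or enlarges a library. The resulting polynomial bound on the number of iterations does not depend on the sample sizes used within an iteration. We can therefore choose those sizes so that all the high-probability events hold together, except with probability $\delta/2$. ∎

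### 4.2 Error Propagation

We abort ABP if it exceeds the iteration bound of Lemma 6.

**Theorem 7** *Let Assumptions 1 and 2 hold, let $\Pi$ have Natarajan dimension at most $h$, and let $\zeta\in[2,n]$. With probability at least $1-\delta$, ABP returns a controller $g$ with*

$$J(g)\ge\sup_{\pi\in\Pi}J(\pi)-\epsilon.$$

*It calls the classifier $n^{O(1)}$ times, on training sets of size $n^{O(1)}$. Its running time, including calls to the generative model, and the time needed to execute $g$ are both*

$$n^{O(\zeta C+\log n/\log\zeta)}.$$

**Remark (choice of $\zeta$).** Taking $\zeta=2$ gives time $n^{O(C+\log n)}$, which is quasi-polynomial whenever $C$ is polylogarithmic in $n$. For fixed $C$, taking $\zeta=\sqrt{\log_2n}$ gives $n^{O(\log n/\log\log n)}$.

**Remark (the returned controller).** The controller need not belong to $\Pi$. It sees a state only through the actions proposed there by polynomially many members of $\Pi$. It calls neither the generative model nor the classifier when it is executed.

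**Remark (samples).** ABP uses quasi-polynomially many transitions, whereas Krishnamurthy et al. (2025) use polynomially many. The gain is in computation, since all optimization over $\Pi$ is replaced by classifier calls.

**Proof** *Performance.* Consider the last iteration, on the event of Lemma 6, and fix $\pi\in\Pi$. Let

$$\bar M_t=\mathbb E_xM_t(x,\pi(x)),\qquad \bar M_t^*=\mathbb E_xM_t^*(x,\pi(x)).$$

These matrices are nonnegative, with row sums at most $\beta$ and $1$, respectively. Let $\alpha_t$ be the true value vector of $\pi$ from layer $t$. Define its value vector in the model by $\widetilde\alpha_{H+1}=0$ and $\widetilde\alpha_t=\bar M_t(r_t+\widetilde\alpha_{t+1})$. Induction in (2) gives $b\widetilde\alpha_t\le U_t(b)$ for every signed belief $b$.

The Span step found no row. Hence every row $u$ of $\pm Z_t$ satisfies

$$u\widetilde\alpha_t\le U_t(u)\le2+\eta\|u\|_1\le3.$$

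By (4), for $2\le t\le H$ we can write $\widetilde\alpha_t=\lambda w+\Phi_tw'$ with $\|w\|_\infty,\|w'\|_\infty\le3$. Combining this with (5) and (7),

$$\begin{aligned}
\|\widetilde\alpha_t-\alpha_t\|_\infty
&\le\|\bar M_t^*(\widetilde\alpha_{t+1}-\alpha_{t+1})\|_\infty+\|(\bar M_t-\bar M_t^*)(r_t+\widetilde\alpha_{t+1})\|_\infty+\eta\\
&\le\|\widetilde\alpha_{t+1}-\alpha_{t+1}\|_\infty+7\eta(1+3D)+9\lambda+\eta.
\end{aligned}$$

Therefore $J(\pi)\le U_1(1)+H(8\eta+21D\eta+9\lambda)$. The final check passed, so $J(g)\ge U_1(1)-\theta_1-2\eta$. It follows that

$$J(\pi)-J(g)=O\big(HD\eta+H^2\eta\sqrt I\big).$$

Since $\eta\le n/N$, $I\le nN$ and $D=O(n\log N)$, this is at most $\epsilon$ for a large enough absolute constant $c_0$.

*Running time.* We first bound the cost of evaluating $M_t$ at a new state $x$, by replaying its corrections in order. A correction from the Mass or Classify step takes polynomial time.

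For a correction from CHECK, we store the memory of $g_s$, the planner's table and the rollout returns. We also store the model matrices of that iteration at all planner samples and tree states. The only further input needed for $\widehat f(x)$ is that iteration's matrix $M_t(x)$, which is the current matrix in the replay. So the replay makes no recursive model evaluations and no calls to the generative model. It costs $n^{O(R+L)}$ in total.

One step of any current or earlier controller therefore costs $n^{O(R+L)}$. An iteration performs $n^{O(R+L)}$ such steps and model evaluations, and makes at most $2HI(D+1)$ classifier calls. Lemma 6 and the values of $R$ and $L$ complete the proof. ∎

## 5. A Matching Lower Bound

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{ck})$. By the sparsification lemma (Impagliazzo et al., 2001), the same then holds, with a smaller $c$, for formulas with $\Theta(k)$ clauses.

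A policy space is *induced by a partition* if it consists of all policies that are constant on each cell of a known partition. Its classifier takes a weighted vote in each cell.

**Theorem 8** *Assume rETH. Consider instances that satisfy Assumptions 1 and 2, in which $\Pi$ is induced by a partition and contains a policy that is optimal in every state. Suppose that a learner returns an $\epsilon$-optimal controller with probability at least $2/3$. Count one episode of that controller as part of its running time. Then*

*(i) on instances with $C=7$, its running time is not $n^{o(\log n/\log\log n)}$;*

*(ii) on instances with two actions, its running time is not $2^{o(C)}n^{O(\log n)}$.*

**Remark (scope).** The learner may query states it has never seen. Its controller may randomize and may call the generative model and the classifier. The instances in (i) have a growing number of actions. Theorems 7 and 8 together give the conditional time complexity $n^{\Theta(\log n/\log\log n)}$ for every fixed $C\ge7$.

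**Remark (earlier constructions).** Checking a hidden random clause goes back to Papadimitriou and Tsitsiklis (1987), and Golowich et al. (2023) repeat such checks to obtain quasi-polynomial hardness. Random decoders are used by Krishnamurthy et al. (2025). Li (2026) hides an optimal policy behind geometrically decreasing payoffs. We combine these ideas so that revisiting states does not help and the density bound stays constant.

### 5.1 The Hard MDPs

Take a formula with $k$ variables, $m=\Theta(k)$ clauses and a satisfying assignment $\vartheta$. Divide the variables into $h$ groups of size at most $\lceil k/h\rceil$, and let $\mathcal A=\{0,1\}^{\lceil k/h\rceil}$. An action assigns values to one group, and we regard $\vartheta$ as an element of $\mathcal A^h$. Fix $\kappa\in[1/m,1]$.

An episode has $K=4k$ *stages*, followed by one final layer. A stage has $T=\lceil2km\kappa^{1-h}\rceil$ *rounds*, and a round has $h$ *positions*. Thus $H=KTh+1$. The space $\Pi$ consists of the policies whose action depends only on the position, with the final layer counted as position 1. Its Natarajan dimension is $h$.

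The types are Won, Lost, Failed, and pairs $(c,e)$ with $0\le c\le m$ and $e\in\{0,1\}$. Here $c$ is a pending clause, with $c=0$ meaning none, and $e$ records agreement with $\vartheta$. The *opening* distribution is that of $(c,1)$ for a uniform clause $c\ge1$. It is also the initial distribution. The only reward is $1/H$, paid for type Won in the final layer.

The types Won, Lost and Failed persist. When action $a$ is taken at position $l$ from $(c,e)$, put $e'=e\,\mathbb I\{a=\vartheta_l\}$. Call $c$ *discharged* if $c=0$ or if $a$ makes one of its literals true.

- If $l<h$, an undischarged clause leads to $(c,e')$ with probability $\kappa$. In all other cases the next type is $(0,e')$.
- If $l=h$, an undischarged clause leads to Failed. Otherwise the next type is $(c',e')$ for a fresh uniform clause $c'\ge1$.

Let $v_s=\frac34(\frac23)^{s-1}$. On the last transition of stage $s$, the type just obtained is immediately converted as follows.

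| Type obtained | Conversion |
|---|---|
| Failed | restart |
| $(c,0)$ | Won with probability $v_{s+1}$, otherwise Lost |
| $(c,1)$ | Won with probability $v_{s+1}$, restart with probability $1/2$, otherwise Lost |

A *restart* after stage $s<K$ draws from the opening distribution. After stage $K$, it gives Won with probability $v_{K+1}$ and Lost otherwise.

Each layer has $7mB$ states, where $B=2^{3k}$, and $\rho_t$ is uniform on them. Each type $(c,e)$ with $c\ge1$ owns $B$ states, and each of the other five types owns $mB$ states. The assignment of states to types is uniformly random in each layer. Given its type, an initial or next state is uniform.

**Lemma 9** *These MDPs satisfy Assumptions 1 and 2 with $C=7\kappa m$ and $S=2m+5$. The policy $\pi_\vartheta\in\Pi$ that plays $\vartheta$ is optimal in every state and wins from $\mu$ with probability $3/4$.*

**Proof** A type of $\rho_t$-mass $1/(7m)$ is entered with probability at most $\kappa$, and the other types have mass $1/7$. This gives the value of $C$.

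We use backward induction on the stages. Suppose that $\pi_\vartheta$ is optimal after stage $s$ and wins from a restart there with probability $v_{s+1}$. This is true for $s=K$. Actions are irrelevant from Won and Lost.

From any other state in stage $s$, the probability of winning under optimal play in the later stages is $v_{s+1}(1+\frac12\mathbb P(E))$. Here $E$ is the event that the stage ends with a type $(c,1)$ before conversion. This event requires all remaining actions of the stage to agree with $\vartheta$, so $\pi_\vartheta$ maximizes its probability. From the opening distribution, $\pi_\vartheta$ has $\mathbb P(E)=1$ and wins with probability $\frac32v_{s+1}=v_s$. ∎

### 5.2 The Reduction

**Proof [Theorem 8]** Run the learner with $\epsilon=1/(2H)$ and $\delta=1/3$, and then run one episode of its controller. By Lemma 9, this episode is won with probability at least $\frac23\cdot\frac14=\frac16$. Suppose that the whole experiment takes at most $Q\le2^k$ steps. We show how to find a satisfying assignment without knowing $\vartheta$.

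*Removing repeated states.* Consider an *ideal* experiment in which every sampled state is uniform among the states of its layer that have not yet appeared. Its type is drawn according to $\mu$, $\rho_t$ or the transition rule, as appropriate. A queried state that has not yet appeared receives an independent type with the law induced by $\rho_t$. The at most $2Q$ states that appear form a forest, whose edges are labeled by actions.

In the real experiment, reveal the assignment of states to types only as it is needed. A sample repeats an earlier state with probability at most $2Q/B$. The type of a new queried state has a law within $2Q/B$ of the ideal one in total variation. The two experiments are therefore within $O(Q^2/B)=o(1)$ of each other.

*Removing the assignment.* The *null* experiment is the ideal one, except that every restart and every draw from $\mu$ gives Lost. The bit $e$ then affects nothing that the learner sees, and the classifier does not depend on $\vartheta$. Thus the null experiment can be simulated from the formula alone, with any assignment in place of $\vartheta$. We stop it after $Q$ steps.

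*Comparing the experiments.* Run the null experiment with the true $\vartheta$. Mark the states produced by restarts or by $\mu$, together with their descendants. Afterward, redraw the types of the marked states by the ideal rules, using fresh randomness and the recorded actions. Types are visible only through the reward for Won. This therefore couples the ideal and null experiments so that the learner's observations agree until some marked state is redrawn as Won.

Let $F$ be the event that the actions along some complete round of the null forest satisfy the formula. Condition on a null run outside $F$. A marked state can newly become Won in two ways:

- It comes from a restart after stage $K$. This has probability at most $v_{K+1}\le2^{-2k}$.
- It ends a stage that was traversed entirely by marked states without reaching Failed. The actions on that path are fixed by the conditioning. In each round, a violated clause is drawn and remains pending with probability at least $\kappa^{h-1}/m$. So this case has probability at most $(1-\kappa^{h-1}/m)^T\le2^{-2k}$.

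The final episode consists of marked states. A union bound gives

$$\tfrac16-o(1)\le\mathbb P(F)+4Q\,2^{-2k}.$$

For large $k$, checking the rounds of the null forest thus finds a satisfying assignment with probability at least $1/7$, in time polynomial in $Q$, $n$ and $k$. No assignment can be found for an unsatisfiable formula. Hence $Q,n\le2^{o(k)}$ would contradict rETH.

For (i), take $\kappa=1/m$ and $h=\lceil\sqrt{k/\log k}\rceil$. Then $C=7$ and $\log n=\Theta(\sqrt{k\log k})$, so $n^{o(\log n/\log\log n)}=2^{o(k)}$.

For (ii), take $\kappa=1$ and $h=k$. Then there are two actions, $C=O(k)$ and $n=k^{O(1)}$, so $2^{o(C)}n^{O(\log n)}=2^{o(k)}$. ∎

## 6. Extension to Discounted Problems

Theorem 7 also applies to the discounted formulation in which DPI was analyzed, provided that there are finitely many types.

**Corollary 10** *Consider a discounted MDP with rewards in $[0,1]$ and at most $S$ types. Suppose that $\mu\le C\rho$, that $p(\cdot|x,a)\le C\rho$ for all $(x,a)$, and that $\Pi$ has Natarajan dimension at most $h$. Put $H=\lceil(1-\gamma)^{-1}\log(2/(\epsilon(1-\gamma)))\rceil$. With the access of Section 2 and the resources of Theorem 7, one can find a controller $g$ that satisfies, with probability at least $1-\delta$,*

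$$\|V^*-V^g\|_{1,\mu}\le\inf_{\pi\in\Pi}\|V^*-V^\pi\|_{1,\mu}+\epsilon.$$

**Proof** Use $H$ copies of the state space, with rewards $\gamma^{t-1}r/H$ and sampling distribution $\rho$ in layer $t$. The Natarajan dimension and the classifier are unchanged. Run ABP with accuracy $\epsilon/(2H)$ and act arbitrarily after time $H$. The discounted rewards after time $H$ total between $0$ and $\epsilon/2$. ∎

The approximation term is now the loss of the best member of $\Pi$, with coefficient one. Theorem 8(i) uses a separate sampling distribution for each layer, so we do not claim that the running time is optimal in this stationary case.

## 7. Conclusions

In Block MDPs with bounded pushforward concentrability, a generative model and a cost-sensitive classifier suffice to compete with the best policy in a space of finite Natarajan dimension. No closure under policy improvement is needed. For finite-horizon problems and fixed $C\ge7$, the time required is $n^{\Theta(\log n/\log\log n)}$ under rETH, while polynomially many classifier calls suffice.

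The following questions remain open:

- *General MDPs.* We use Assumption 2 to place the true model in $\mathcal K_t$ and to bound the libraries. We do not know whether Assumption 1 alone permits a quasi-polynomial reduction.
- *Few actions.* When both $C$ and $|\mathcal A|$ are fixed, our lower bound does not exclude polynomial time.
- *Samples.* It would be useful to achieve the running time of ABP with polynomially many transitions.

## Appendix A. Proofs

**Proof [Lemma 3]** Condition on everything before the block, and let $b^\circ$ be the belief at its start. Denote its update matrices by $A_1,\dots,A_L$. Put

$$w_{l,j}=\max_i(A_l)_{ij}/C,\qquad W_l=\operatorname{diag}(w_l).$$

Then $\sum_jw_{l,j}\le1$, and $A_l=B_lW_l$ for a matrix $B_l$ with entries in $[0,C]$. Consequently,

$$\mathbf M=B_1W_1^{1/2}\,G_2\cdots G_L\,W_L^{1/2},\qquad G_l=W_{l-1}^{1/2}B_lW_l^{1/2}.$$

The outer factors have operator norms at most $C\sqrt I$ and $1$. The inner ones satisfy

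$$\|G_l\|_F^2=\sum_{i,j}w_{l-1,i}\,(B_l)_{ij}^2\,w_{l,j}\le C\sum_iw_{l-1,i}\,(A_l\mathbf 1)_i.$$

The vector $A_l\mathbf 1$ does not depend on the action at that layer. Its conditional expectation, given the earlier states, is at most $\beta\mathbf 1$. Hence $\mathbb E\prod_{l=2}^L\|G_l\|_F^2\le(\beta C)^{L-1}$.

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. Horn's inequality states that $\prod_{i\le R}\sigma_i(XY)\le\prod_{i\le R}\sigma_i(X)\sigma_i(Y)$ (Horn and Johnson, 1991, Theorem 3.3.4). Together with the arithmetic-geometric mean inequality, it gives

$$\sigma_R(G_2\cdots G_L)\le\prod_{l=2}^L\Big(\prod_{i\le R}\sigma_i(G_l)\Big)^{1/R}\le\prod_{l=2}^L\frac{\|G_l\|_F}{\sqrt R}.$$

By Jensen's inequality and the choices of $R$ and $L$,

$$\sqrt I\;\mathbb E\,\sigma_{R+1}(\mathbf M)\le CI\Big(\frac{\beta C}{R}\Big)^{(L-1)/2}\le CI\,\zeta^{-(L-1)/2}\le\xi.$$

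Projecting $b'=b^\circ\mathbf M$ causes a Euclidean error of at most $\sigma_{R+1}(\mathbf M)\|b^\circ\|_2$. Rounding the coordinates adds at most $\xi\|b'\|_2/\sqrt I$. Thus

$$\|b'-cq\|_1\le\sqrt I\,\sigma_{R+1}(\mathbf M)\|b^\circ\|_1+\xi\|b'\|_1.$$

Both $\mathbb E\|b^\circ\|_1$ and $\mathbb E\|b'\|_1$ are at most $3\|b\|_1$, which proves the first claim. With $\ell=t^+-t$, the second follows from $\mathbb Ec\le(\beta^\ell+6\xi)\|b\|_1$ and $6\xi\le1/H$. ∎

**Proof [Lemma 4]** The model, and hence $U$, is fixed before the planner draws its samples. As a function of $b$, the integrand in (2) is $3C$-Lipschitz and vanishes at zero. The unit $\ell_1$-ball has a $\xi/(12C)$-net whose logarithmic size is $O(I\log(C/\xi))$.

By Hoeffding's inequality and homogeneity, polynomially many samples ensure two properties with high probability, at all layers. First, the empirical and true expectations of the integrand differ by at most $\xi\|b\|_1$ for every $b$. Second, the empirical mean of $M_t\mathbf 1$ is at most $(1+4\eta)\mathbf 1\le\beta\mathbf 1$.

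Let $U'_t$ solve (2) with the empirical distributions and no rounding. It is positively homogeneous and $3$-Lipschitz. Backward induction gives $|U'_t(b)-U_t(b)|\le3H\xi\|b\|_1$.

Let $d_t=\sup_{b\ne0}|\widehat U_t(b)-U'_t(b)|/\|b\|_1$, which is zero when $t^+=H+1$. Both functions are maxima over the same action rules on the segment from $t$, and they differ only in their terminal values. These satisfy

$$\big|c\,\widehat U_{t^+}(q)-U'_{t^+}(b')\big|\le c\,d_{t^+}+3\|b'-cq\|_1.$$

Lemma 3, applied to the empirical distributions and to each action rule, yields $d_t\le\beta^{2(t^+-t)}d_{t^+}+18\xi$. There are at most $H$ segments and $\beta^{2H}\le9$, so $d_t\le162H\xi$. The total error is at most $165H\xi\|b\|_1=\eta\|b\|_1$. ∎
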